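# Optimal accuracy of fixed-cloud approximations to the spectra of bounded-degree random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-based approximation of Newman, Zhang, and Nadakuditi computes the spectral density of the configuration model by sorting messages into clouds and replacing each cloud by its centroid. We determine how far it can be improved by using $M$ clouds, chosen in any way that does not depend on the spectral parameter. For every irregular, bounded degree distribution above the giant component threshold, the smallest possible error at fixed resolution is $\exp[-\Theta(\sqrt{\log M})]$, which falls more slowly than any power of $M$. We also find exactly how many spectral moments $M$ clouds can reproduce. For networks whose degrees are spread over a continuous range with large maximum $D$, subdivision into polynomially many clouds gains no power of $D$ over the original $1/D$ error in the complex spectral density. A two-step approximation achieves $1/D^2$, and no scheme with polynomially many clouds achieves a higher power.

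## I. Introduction

The eigenvalues of the adjacency matrix govern many properties of a network, from the stability of its dynamics to the visibility of its communities. The usual baseline for comparison is the spectrum of the configuration model, the random graph with prescribed degrees. For large networks this spectrum is described exactly by message passing equations, but the unknown in those equations is an entire probability distribution of messages, and in general one must approximate.

Newman, Zhang, and Nadakuditi [1] observed that the messages form clouds in the complex plane, one for each degree of the sending node, and that replacing each cloud by its centroid gives a simple and accurate approximation. They closed by asking whether one can do better, and made two suggestions. The first is to subdivide the clouds. The second is a two-step approximation that sums explicitly over the degrees of a node's neighbors.

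In this paper we answer this question for a class of schemes that contains both suggestions. A message may be assigned to one of $M$ clouds by any rule based on the part of the network it comes from, provided the same rule is used at all points of the spectrum. For any irregular distribution of bounded degrees above the giant component threshold, we show that the best such scheme needs $\exp[\Theta(\log^2(1/\delta))]$ clouds to reach error $\delta$ at fixed resolution. The lower bound holds even if accuracy is required only on a short interval. Below the threshold (with largest degree at least 3) the number needed is instead a power of $1/\delta$. We also find the exact number of moments that can be reproduced, and the best power of the degree attainable with polynomially many clouds when degrees are large and broadly distributed.

The exact equations go back to Dorogovtsev *et al.* [2], Kühn [3], and Rogers *et al.* [4], and were proved by Bordenave and Lelarge [5]. Approximations that neglect the fluctuations of messages were developed by Biroli and Monasson [6] and Semerjian and Cugliandolo [7]. Their accuracy has been assessed one scheme at a time, numerically or by expansion in the inverse degree, for instance by Bogomolny and Giraud [8] and Baron [9]. Dembo *et al.* [10] and Silva and Metz [11] treated the limit of diverging degrees, in which fluctuations within a cloud disappear. We know of no earlier bound on the best approximation with a given number of clouds.

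The closest results concern inference on trees. Jain *et al.* [12] proved that restricting belief propagation to a finite alphabet shifts the reconstruction threshold by an amount lying between two powers of the alphabet size. Gu *et al.* [13] used replacement of messages by centroids to obtain one-sided bounds, as we do. In those problems a message is a number, whereas ours is a random analytic function. The squared logarithm above is familiar from the entropy of classes of analytic functions [14]. What must be shown is that the messages of a random network are really spread this widely, and that no choice of clouds can make the errors cancel.

The paper is organized as follows. In Section II we define the schemes. In Section III we derive the lower bound, and in Section IV we construct matching schemes. Section V treats large degrees, Section VI gives examples, and Section VII contains our conclusions.

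## II. Spectral density and cloud approximations

Let $p_k$ be a degree distribution with mean $c$ and largest degree $D<\infty$. Let $q_k=(k+1)p_{k+1}/c$ be the excess degree distribution, with largest value $K=D-1$ and mean $b$. The giant component threshold is $b=1$ [15]. We assume throughout that $D\ge3$ and that the network is *irregular*, meaning that $q$ is not concentrated on one value. We put
$$L=2\sqrt D,\qquad t=1/z^2,\qquad t_0=1/L^2,\qquad \psi(s)=\frac1{1-s}.$$

### A. Message passing

In the limit of large size, the part of the network beyond a directed edge is a random rooted tree $T$ whose nodes independently have $k$ children with probability $q_k$. We regard children as ordered. Write $T_j$ for the tree cut at depth $j$, $Z_j$ for the number of nodes at depth $j$, and $w_j$ for the number of closed walks of length $2j$ from the root. The message sent along the edge is
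$$h(t)=\sum_{j\ge0}w_jt^{j+1}.\tag{1}$$
If the root has $k$ children, which send messages $h_1,\dots,h_k$, then [1]
$$h=t\,\psi(\Sigma),\qquad \Sigma=h_1+\dots+h_k.\tag{2}$$
The limiting eigenvalue distribution $\mu$ is given by [1, 5]
$$S(z)=\int\frac{\mu(dx)}{z-x}=\frac{g(t)}z,\qquad g=\mathbb E_p\,\psi(\Sigma).\tag{3}$$
Here $\mathbb E_p$ means that $k$ is drawn from $p$, while plain $\mathbb E$ means that it is drawn from $q$. The complex spectral density of Ref. [1] is $-S/\pi$, and the coefficient of $t^j$ in $g$ is the moment of $\mu$ of order $2j$.

### B. Cloud schemes

Give each message a label $\sigma\in\{1,\dots,M\}$, which may be any measurable function of $T$ but does not depend on $z$. Labels of probability zero are discarded. Let $\tau=(k;\sigma_1,\dots,\sigma_k)$ list the labels of the incoming messages. We represent cloud $i$ by a single function $\hat h_i(t)$ and put $\hat\Sigma=\sum_j\hat h_{\sigma_j}$. A *scheme with $M$ clouds* is a system
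$$\hat h_i=F_i(\hat h):=t\,\mathbb E\Big[\psi\big(\mathbb E[\hat\Sigma\mid\sigma,\xi]\big)\,\Big|\,\sigma=i\Big],\tag{4}$$
$$\hat g=\mathbb E_p\,\psi\big(\mathbb E_p[\hat\Sigma\mid\xi_0]\big),\qquad \hat S=\hat g/z.\tag{5}$$
Here $\xi$ is any fixed function of $(\sigma,\tau)$ and $\xi_0$ is any fixed function of $\tau$. They specify which information about the neighbors is summed over explicitly. We call a scheme *averaged* if $\xi$ is constant, and *summed* if $\xi=\xi_0=\tau$.

The degree-based approximation is the averaged scheme with $\sigma=k$ and $\xi_0=k$. It reduces to
$$\hat h=t\sum_k\frac{q_k}{1-k\hat h},\qquad \hat g=\sum_k\frac{p_k}{1-k\hat h},$$
so it is also the summed scheme with $M=1$. Subdividing the clouds gives averaged schemes with finer labels. By the *two-step approximation* we mean the summed scheme with $\sigma=k$. Summing only at low-degree nodes, as proposed in Ref. [1], corresponds to an intermediate choice of $\xi$.

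To see that a scheme defines a spectrum, let $\mathcal H$ be the set of functions $h(t)$ with two properties:

- $zh(1/z^2)$ is the Stieltjes transform of a symmetric probability measure on $[-L,L]$;
- $|h|\le1/(2D)$ for $|t|<t_0$.

Suppose $s$ is a nonnegative combination of members of $\mathcal H$ with total weight at most $D$. Then $|s|\le\frac12$ and $|t\psi(s)|\le 1/(2D)$ on the disk. Also, $zt\psi(s)=1/(z-zs)$ maps the upper half-plane to the lower, is odd, behaves as $1/z$ at infinity, and is real and analytic on the real axis outside $[-L,L]$. Hence $t\psi(s)\in\mathcal H$.

The set $\mathcal H$ is convex and closed under convergence of Taylor coefficients. Each iteration of Eq. (4), starting from zero, fixes one more coefficient. The iteration therefore converges to the unique power series solution, which lies in $\mathcal H$, and $\hat S$ is the Stieltjes transform of a symmetric probability measure $\hat\mu$ on $[-L,L]$. The same argument shows that the true messages lie in $\mathcal H$.

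### C. Measures of error

Fix a resolution $0<\epsilon\le1$ and a closed, bounded real interval $I$ of positive length. Let $\Omega$ be the set of $z$ with $|\mathrm{Im}\,z|\ge\epsilon L$ or $|z|\ge2L$, and define
$$\mathcal E=L\sup_{z\in\Omega}|S(z)-\hat S(z)|,\qquad \mathcal E_I=L\max_{x\in I}\big|\mathrm{Im}\,(S-\hat S)(x+i\epsilon L)\big|.\tag{6}$$
The first is the error in the complex spectral density. The second is the error on $I$ in the ordinary density with Lorentzian broadening, the quantity plotted in Ref. [1]. We have
$$\mathcal E_I\le\mathcal E\le \frac{W_1(\mu,\hat\mu)}{\epsilon^2L}\le\frac{2\,d_{\rm K}(\mu,\hat\mu)}{\epsilon^2},$$
so our lower bounds also apply to the Wasserstein distance $W_1$ and the Kolmogorov distance $d_{\rm K}$.

The letters $C$ and $\alpha$ denote positive constants that may change from line to line. In Sections III and IV they depend only on $p$, $\epsilon$, and $I$.

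## III. Lower bound on the error

### A. Errors cannot cancel

We first show that, for real $z$ outside the spectrum, the error is at least a multiple of the variance within the clouds. The difficulty is that the label of an outgoing message may reveal more about the incoming messages than their own labels do. However, Eqs. (4) and (5) depend only on the joint law of $(\sigma,\tau)$, so we may replace the labels by any others with that law. We use the stationary tree construction of Aldous and Bandyopadhyay [16].

Cut the tree at depth $\ell$ and give the nodes at that depth independent labels with the law of $\sigma$. Working toward the root, let each node draw its label from the conditional law of $\sigma$ given $\tau$, using fresh randomness. The nodes at depth $\ell-1$ then have independent labels with the law of $\sigma$, independently of $T_{\ell-1}$. The constructions for different $\ell$ are thus consistent, and define a labeling of all of $T$.

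With these new labels the law of $(\sigma,\tau)$ is unchanged. The labeled subtrees at the children are independent copies of the whole, and the root label depends on them only through $\tau$. Consequently:

> (P) Given $(\sigma,\tau)$, the messages $h_1,\dots,h_k$ are independent, and $h_j$ has the law of a message with label $\sigma_j$.

The same holds under $\mathbb E_p$, given $\tau$. Define the centroids $\bar h_i=\mathbb E[h\mid\sigma=i]$ and put $\bar\Sigma=\sum_j\bar h_{\sigma_j}$. By (P), $\bar\Sigma=\mathbb E[\Sigma\mid\sigma,\tau]$.

Now take $t$ real, with $0\le t<t_0$. All sums of messages lie in $[0,\frac12]$, where $1\le\psi'\le4$ and $2\le\psi''\le16$. Any random variable $X$ in this interval therefore satisfies
$$\operatorname{Var}X\le\mathbb E\,\psi(X)-\psi(\mathbb EX)\le8\operatorname{Var}X.\tag{7}$$
Applying the left inequality to $\Sigma$, conditionally on $(\sigma,\xi)$, gives $\bar h_i\ge F_i(\bar h)$. Since $F$ is increasing, its iterates from zero stay below $\bar h$. Hence $\hat h_i\le\bar h_i$ for every $i$.

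Using Eq. (7) twice more, together with $\psi'\ge1$, we find
$$g\ge\mathbb E_p\psi(\bar\Sigma)+c\,\mathbb E(h-\bar h_\sigma)^2,$$
$$\hat g\le\mathbb E_p\psi(\hat\Sigma)\le\mathbb E_p\psi(\bar\Sigma)-c\,\mathbb E(\bar h_\sigma-\hat h_\sigma).$$
Thus every scheme satisfies
$$g-\hat g\ge c\,\mathbb E(h-\bar h_\sigma)^2.\tag{8}$$
For an averaged scheme we also have $\hat h_i\le F_i(\bar h)=t\psi(\mathbb E[\Sigma\mid\sigma=i])$. Equation (7) then gives $\bar h_i-\hat h_i\ge t\operatorname{Var}(\Sigma\mid\sigma=i)$, and so
$$g-\hat g\ge c\,t\,\mathbb E\operatorname{Var}(\Sigma\mid\sigma)\qquad\text{(averaged schemes)}.\tag{9}$$

### B. Spread of the walk counts

Next we show that $M$ centroids cannot account for the vector $\mathbf w_r=(w_1,\dots,w_r)$ unless $r$ is small. A closed walk of length $2j$ that reaches depth $j$ must go straight down and straight back. Hence
$$w_j=Z_j+\text{(a function of }T_{j-1}).\tag{10}$$

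We will use Esseen's concentration inequality [17] in the following form. If $X$ is a bounded random vector in $\mathbb R^d$ with nonsingular covariance, and $Y_m$ is a sum of $m\ge1$ independent copies, then
$$\sup_y\Pr(|Y_m-y|\le\varrho)\le C(\varrho/\sqrt m)^d\qquad(\varrho\ge1).\tag{11}$$
The constant depends only on $d$, a bound on $|X|$, and a lower bound on the covariance.

Given $T_j$, the number $Z_{j+1}$ is a sum $Y_m$ of $m=Z_j$ excess degrees. By irregularity and Eq. (11), it takes any one value with probability at most $C/\sqrt m$. There is also a $\theta\in(0,1)$ such that
$$\Pr(Y_m\ge bm+\theta\sqrt m)\ge\theta\qquad\text{for all }m\ge1.$$
This follows from the central limit theorem for large $m$, and from $K>b$ for the finitely many remaining $m$.

Suppose first that $b\ge1$. Put $y_0=1$ and $y_{j+1}=by_j+\theta\sqrt{y_j}$, and let $\mathcal G_r$ be the event that $Z_j\ge y_j$ for all $j\le r$. Exposing one generation at a time and using Eq. (10), we get, for every vector $\mathbf a$,
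$$\Pr(\mathcal G_r)\ge\theta^r,\qquad \Pr(\mathcal G_r,\ \mathbf w_r=\mathbf a)\le C^r\prod_{j=0}^{r-1}y_j^{-1/2}.\tag{12}$$
If $b>1$, the product is at most $b^{-r(r-1)/4}$. If $b=1$, then $\sqrt{y_{j+1}}\ge\sqrt{y_j}+\theta/3$, and the product is at most $(3/\theta)^r/r!$.

If $b<1$, then $q_0>0$ and we argue differently. Give the root $K$ children. In each of generations $1,\dots,r-1$, give $K$ children to the first one or the first two nodes, and none to the rest. This produces $2^{r-1}$ possibilities for $T_r$, each of probability at least $\theta^r$, where now $\theta=\min(q_0,q_K)^{2K}$. By Eq. (10) their vectors $\mathbf w_r$ are all different.

For large $M$, therefore, choose
$$r=\begin{cases}\lceil C\sqrt{\log M}\,\rceil&b>1,\\ \lceil C\log M/\log\log M\rceil&b=1,\\ \lceil C\log M\rceil&b<1.\end{cases}\tag{13}$$
In each case, $\mathbf w_r$ lies outside any prescribed set of $M$ vectors with probability at least $\theta^r/2$.

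### C. From walk counts to the spectral density

We use the two-constants theorem [18]. If $U$ is a connected open set in the plane, $J\subset U$ is a line segment of positive length, and $Q\subset U$ is compact, then there is a $\gamma>0$ such that
$$\max_Q|f|\le\big(\max_J|f|\big)^\gamma\tag{14}$$
for every $f$ that is holomorphic and bounded by 1 in $U$.

For each centroid $\bar h_i$, round the coefficients of $t^2,\dots,t^{r+1}$ to the nearest integers. With probability at least $\theta^r/2$, the vector $\mathbf w_r$ is none of the resulting $M$ vectors. In that event $f=h-\bar h_\sigma$ has a coefficient of order at most $r+1$ with modulus at least $\frac12$, and Cauchy's estimate gives
$$\max_{|t|=t_0/2}|f|\ge\tfrac12(t_0/2)^{r+1}.$$
Applying Eq. (14) in the disk $|t|<t_0$, with $J=[t_0/8,t_0/4]$, we get $\max_J|f|\ge e^{-Cr}$. Since $|f'|\le C$ on $J$, also $\int_Jf^2\,dt\ge e^{-Cr}$.

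Now integrate Eq. (8) over $J$. Writing $\Delta=S-\hat S$, and noting that $J$ corresponds to real $z$ between $2L$ and $3L$, we obtain
$$\max_{2L\le z\le3L}|\Delta(z)|\ge e^{-Cr}.\tag{15}$$

It remains to show that this error is visible in the density on $I$. Let $\eta=\epsilon L$ and
$$\Phi(z)=\Delta(z+i\eta)-\Delta(z-i\eta).$$
For real $x$ we have $\Phi(x)=2i\,\mathrm{Im}\,\Delta(x+i\eta)$. The function $\Phi$ is holomorphic and bounded by $8/\eta$ at all points more than $\eta/2$ from the two segments $[-L,L]\pm i\eta$. These points form a connected set containing $I$ and the region $|z|\ge3L$.

Equation (14) thus gives $|\Phi|\le C\mathcal E_I^\gamma$ on the circle $|z|=3L$. Since $z^2\Phi$ is bounded at infinity, the maximum principle gives $|\Phi(z)|\le C\mathcal E_I^\gamma/|z|^2$ outside that circle. For $3L\le y\le4L$ it follows that
$$|\Delta(iy)|=\Big|\sum_{j\ge0}\Phi\big(iy+(2j+1)i\eta\big)\Big|\le C\mathcal E_I^\gamma.$$
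A last application of Eq. (14), to $\Delta$ in the region $|z|>3L/2$, bounds the left side of Eq. (15) by $C\mathcal E_I^{\gamma'}$ for a constant $\gamma'>0$. Hence every scheme with at most $M$ clouds has
$$\mathcal E\ge\mathcal E_I\ge e^{-Cr},\tag{16}$$
with $r$ given by Eq. (13).

## IV. Optimal schemes

### A. Number of exact moments

The lower bound suggests sorting messages by their walk counts. Let $N_r$ be the number of values that $\mathbf w_r$ takes with positive probability, with $N_0=1$. Consider the summed scheme with $\sigma=\mathbf w_r$, which has $N_r$ clouds.

By Eq. (2), this label is a function of $\tau$, so (P) holds without relabeling. Also $h-\bar h_\sigma=O(t^{r+2})$ as $t\to0$, uniformly over trees. The right inequality in Eq. (7) gives $\bar h_i-F_i(\bar h)=O(t^{2r+5})$. The map $F$ has Lipschitz constant at most $4Kt\le K/D$ in the maximum norm, so $\bar h_i-\hat h_i=O(t^{2r+5})$ as well. Applying Eq. (7) once more, under $\mathbb E_p$, we get
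$$g-\hat g=O(t^{2r+4}).$$
The scheme therefore reproduces all moments through order $4r+6$.

Conversely, take any scheme with $M<N_{r+1}$, relabeled as in Section III A. There is a first index $j\le r+1$ such that $w_j$ is not almost surely a function of $\sigma$. By Eq. (8),
$$g-\hat g\ge c\,\mathbb E\operatorname{Var}(w_j\mid\sigma)\,t^{2j+2}+O(t^{2j+3}),$$
with a positive leading coefficient. Some moment of order at most $4r+8$ is therefore wrong.

We now estimate $N_r$. The adjacency operator of $T$ has norm at most $2\sqrt K$, so $w_j$ is the $j$th moment of a probability measure on $[0,4K]$. The monic Chebyshev polynomial of degree $j$ on this interval has maximum modulus $2K^j$. Integrating it shows that, given $w_1,\dots,w_{j-1}$, the integer $w_j$ is confined to an interval of length $4K^j$. It thus has at most $5K^j$ possible values.

For a bound in the other direction, let $r\ge2$ and choose $k'<K$ with $q_{k'}>0$. In generation $j-1$, give $k'$ children to the first $s$ nodes and $K$ children to the rest, for any integer $0\le s\le Z_{j-1}/r$. Then $Z_j\ge K^j(1-1/r)^j\ge K^j/4$ for all $j\le r$, so there are at least $K^{j-1}/(4r)$ choices at step $j$. By Eq. (10), different sequences of choices give different vectors. Altogether,
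$$(4r)^{-r}K^{r(r-1)/2}\le N_r\le5^rK^{r(r+1)/2}.\tag{17}$$
We have proved the following.

**Theorem 1.** *Let $p$ be irregular, with largest degree $K+1$ and $2\le K<\infty$. If $N_r\le M<N_{r+1}$, the highest even order through which a scheme with at most $M$ clouds can reproduce all moments of $\mu$ is exactly $4r+6$. As $M\to\infty$ this order is*
$$4\sqrt{2\log M/\log K}+O(\log\log M).$$

### B. Rate of convergence

For $z\in\Omega$, the function $x\mapsto L/(z-x)$ is holomorphic and bounded by $2/\epsilon$ within distance $\epsilon L/2$ of $[-L,L]$. By Bernstein's approximation theorem [19], it is within $Ce^{-\alpha r}$ of a polynomial of degree $4r+6$ on that interval. The walk-count scheme thus has $\mathcal E\le Ce^{-\alpha r}$. By Eq. (17), a budget of $M$ clouds allows $r\ge\alpha\sqrt{\log M}$ when $M$ is large.

When $b<1$ we can do better. Give each tree with at most $s$ nodes its own label, and give all other trees one common label. This uses at most $4^s$ labels. In the summed scheme the messages of the small trees are exact, by induction on their size. The contributions to $S$ and $\hat S$ therefore coincide unless some incoming message has the common label.

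A tree has more than $s$ nodes only if the first $s$ nodes explored have at least $s$ children in total. By Hoeffding's inequality this has probability at most $e^{-2s(1-b)^2/K^2}$. Hence $\mathcal E\le(2c/\epsilon)e^{-\alpha s}$. Combining these constructions with Eq. (16) gives our main result.

**Theorem 2.** *Let $p$ be irregular, with largest degree $3\le D<\infty$, and fix $\epsilon$ and $I$. Let $\mathcal E^*(M)$ be the infimum, over all schemes with at most $M$ clouds, of either $\mathcal E$ or $\mathcal E_I$. There are constants $C,\alpha>0$ such that, for all sufficiently large $M$,*
$$\begin{aligned}e^{-C\sqrt{\log M}}&\le\mathcal E^*(M)\le e^{-\alpha\sqrt{\log M}}&&\text{if }b>1,\\ M^{-C/\log\log M}&\le\mathcal E^*(M)\le e^{-\alpha\sqrt{\log M}}&&\text{if }b=1,\\ M^{-C}&\le\mathcal E^*(M)\le M^{-\alpha}&&\text{if }b<1.\end{aligned}$$
*In particular, the error can fall as a power of $M$ if and only if the network is strictly below the giant component threshold.*

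## V. Networks with large degrees

The degree-based approximation was found in Ref. [1] to work best when degrees are not too small, so it is natural to measure errors also in powers of the degree. Consider a sequence of distributions with $D\to\infty$, such that $k/D$, with $k$ drawn from $p$, converges in law to a distribution $\nu$. Suppose that the support of $\nu$ has at least $d+1$ points in $(0,1]$, where $d\ge1$.

Then $c$ and $b$ are of order $D$. When $k$ is drawn from $q$, the ratio $k/D$ converges to a variable $\omega$ with law proportional to $\omega\,\nu(d\omega)$. In this section $D$ is large, and constants depend only on $\nu$, $d$, and $\epsilon$.

### A. Lower bounds

Fix distinct numbers $\beta_1,\dots,\beta_d$ in $(0,\frac1{16})$. The continuous function $D\,\mathbb Eh(t)$ lies between $Dt$ and $2Dt$, so it equals $\beta_a$ at some $t_a\in[\beta_a/(2D),\beta_a/D]$. The points $z=t_a^{-1/2}$ lie in $\Omega$ and are of order $L$. Hence
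$$\mathcal E\ge\alpha\sum_{a=1}^d\big[g(t_a)-\hat g(t_a)\big].$$

Let $X\in[1,2]^d$ have components $h(t_a)/t_a$. Given $k$, the sum $\Sigma(t_a)$ has mean $\beta_ak/D$ and variance at most $1/(4D)$. By Eq. (2), $X$ converges in law to the vector with components $1/(1-\beta_a\omega)$.

No nontrivial linear combination of these components is constant at $d+1$ values of $\omega$. Otherwise, clearing denominators would give a polynomial of degree at most $d$ with $d+1$ roots, and this polynomial is nonzero because the poles $1/\beta_a$ are distinct. The covariance of $X$ is therefore bounded below, uniformly in $D$.

The vector with components $\Sigma(t_a)/t_a$ is a sum of $k$ independent copies of $X$, and $k\ge\alpha D$ with probability at least $\alpha$. We now use the standard volume argument for quantization [20]. Take $\varrho=\alpha'\sqrt D\,M^{-1/d}$, with $\alpha'$ a small constant. Then $\varrho\ge1$ provided $M\le(\alpha'\sqrt D)^d$. By Eq. (11), given any $k\ge\alpha D$, the sum falls in a prescribed union of $M$ balls of radius $\varrho$ with probability at most $\frac12$. Thus, for any labels and any numbers $s_{i,a}$,
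$$\sum_{a=1}^d\mathbb E\big[\Sigma(t_a)-s_{\sigma,a}\big]^2\ge\alpha D^{-1}M^{-2/d}.\tag{18}$$

For an averaged scheme we insert this in Eq. (9). For a general scheme we write $\bar h_i(t_a)=t_a\psi(s_{i,a})$ with $s_{i,a}\in[0,\frac12]$, so that $|h-\bar h_\sigma|\ge t_a|\Sigma-s_{\sigma,a}|$ at $t_a$, and use Eq. (8). The results are
$$\mathcal E\ge\frac{\alpha}{D\,M^{2/d}}\quad\text{(averaged schemes)},\qquad \mathcal E\ge\frac{\alpha}{D^2M^{2/d}}\quad\text{(all schemes)}.\tag{19}$$

The covariance bound also says that $\operatorname{Var}h(t_a)\ge\alpha/D^2$. With $M=1$, Eq. (8) then gives $\mathcal E\ge\alpha/D$ for the degree-based approximation. With $\sigma=k$, the left side of Eq. (18) is at least $b\operatorname{Var}h(t_1)\ge\alpha/D$, which gives $\mathcal E\ge\alpha/D^2$ for the two-step approximation.

### B. Accuracy of the degree-based and two-step approximations

Both approximations are summed schemes, with $\sigma$ constant and $\sigma=k$ respectively, and we treat them together. Fix $z\in\Omega$ and put $\hat G_i=z\hat h_i$. For each node $v$ other than the root define
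$$G'_v=\Big(z-\sum_{v'\text{ child of }v}\hat G_{\sigma(v')}\Big)^{-1}.$$
By Eq. (4), the mean of $G'_v$ given $\sigma(v)$ is $\hat G_{\sigma(v)}$. Both quantities are Stieltjes transforms of probability measures on $[-L,L]$, so their moduli are at most $1/(\epsilon L)$.

Let $A$ be the adjacency matrix of the tree cut at depth $\ell$, with the degree of the root, node 0, drawn from $p$. Then $\|A\|\le L$. Let $B$ be the diagonal matrix supported on generation $\ell$ whose entry $B_{uu}$ is the sum of $\hat G_{\sigma(v)}$ over the children $v$ of $u$. Define $B'$ in the same way from $G'_v$, and put
$$R=(z-A-B)^{-1},\qquad R'=(z-A-B')^{-1},\qquad S_\ell=\mathbb E_pR_{00}.$$
Then $S_0=\hat S$ and $\mathbb E_pR'_{00}=S_{\ell+1}$.

Both $R$ and $R'$ have norm at most $2/(\epsilon L)$. For $|\mathrm{Im}\,z|\ge\epsilon L$ this follows from the signs of the imaginary parts of $B$ and $B'$. For $|z|\ge2L$ it follows from $\|B\|,\|B'\|\le L/4$.

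Following Combes and Thomas [21], conjugate by the diagonal matrix with entries $\lambda^{\text{depth}}$, where $\lambda=1+\epsilon/4$. This leaves $B$ unchanged and changes $A$ by at most $\epsilon L/4$ in norm. The conjugate of $R$ thus has norm at most $4/(\epsilon L)$, which gives
$$\sum_{u\text{ at depth }\ell}|R_{u0}|^2\le C\lambda^{-2\ell}/L^2.\tag{20}$$
If the true messages are used in $B$, the resolvent obeys the same norm bound and its root entry has mean $S$. The resolvent identity and Eq. (20) then show that $S_\ell\to S$.

With $V=B'-B$ we have
$$R'-R=RVR+RVR'VR.$$
Condition on the tree to depth $\ell+1$ and on the labels at that depth. Then $R$ is fixed, and $V_{uu}$ is a sum of at most $D$ independent terms $G'_v-\hat G_{\sigma(v)}$ of mean zero. Let $\chi$ be a bound on their variances. The term $RVR$ averages to zero and, because $R$ is symmetric,
$$|(RVR'VR)_{00}|\le\|R'\|\sum_u|V_{uu}|^2|R_{u0}|^2.$$
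Thus $L|S_{\ell+1}-S_\ell|\le C\chi\lambda^{-2\ell}$. Summing over $\ell$ gives $\mathcal E\le C\chi$.

For the degree-based approximation we can take $\chi=C/L^2$. For the two-step approximation the number of children of $v$ is fixed by the conditioning. Two independent copies of $G'_v$ then differ by their product times the difference of the two incoming sums. That difference has mean square at most $2D/(\epsilon L)^2\le C$, so we can take $\chi=C/L^4$. In summary:

**Theorem 3.** *Suppose $D\to\infty$ and the degree divided by $D$ converges in law to a distribution $\nu$ with at least $d+1\ge2$ support points in $(0,1]$. At fixed $\epsilon$, the degree-based approximation has $\mathcal E=\Theta(1/D)$ and the two-step approximation has $\mathcal E=\Theta(1/D^2)$. The bounds (19) hold whenever $M\le\alpha D^{d/2}$.*

*If $\nu$ has infinite support and $M$ is bounded by a power of $D$, then every averaged scheme has $\mathcal E\ge D^{-1-o(1)}$, and every scheme has $\mathcal E\ge D^{-2-o(1)}$.*

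The last statement follows by taking $d$ arbitrarily large. The lower bounds in this section concern $\mathcal E$, and hence the Wasserstein and Kolmogorov distances. We do not claim the same exponents for $\mathcal E_I$.

## VI. Examples

The main example of Ref. [1] has equal numbers of nodes of degrees 5 and 10, so that $q_4=\frac13$, $q_9=\frac23$, and $b=\frac{22}3$. If the children of the root have $k_1,\dots,k_k$ children of their own, then
$$w_1=k,\qquad w_2=k^2+Z_2,\qquad w_3=k^3+2kZ_2+\sum_jk_j^2+Z_3.$$
Given $k$, there are $k+1$ values of $Z_2$. Each determines $\sum_jk_j^2$ and leaves $Z_2+1$ values of $Z_3$. Theorem 1 then gives:

| Moments exact through order | 6 | 10 | 14 | 18 |
|---|---|---|---|---|
| Fewest clouds that suffice | 1 | 2 | 15 | 730 |

The first column is achieved by the degree-based approximation and the second by the two-step approximation. The first few moments come cheaply, which is consistent with the close agreement seen in Ref. [1], but further accuracy quickly becomes expensive.

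If the two degrees are instead $D/2$ and $D$, Theorem 3 applies with $d=1$. The two-step approximation reaches error of order $1/D^2$ with two clouds, whereas subdivision alone needs at least of order $\sqrt D$. If the degrees are uniform between $D/2$ and $D$, no polynomial amount of subdivision matches the two-step approximation.

Finally, consider a network with degrees 1 and 3, for which $b=6p_3/(1+2p_3)$. The optimal error is $M^{-\Theta(1)}$ for $0<p_3<\frac14$ and $\exp[-\Theta(\sqrt{\log M})]$ for $\frac14<p_3<1$.

## VII. Conclusions

We have determined how accurately the spectrum of the bounded-degree configuration model can be computed by replacing fixed classes of messages with their centroids. Outside the spectrum all such replacements err in the same direction, so the total error is at least a multiple of the variance within the classes. In an irregular network above the giant component threshold, that variance falls more slowly than any power of the number of classes. For large, broadly distributed degrees, the two refinements proposed in Ref. [1] behave differently: polynomial subdivision gains no power of the degree, while the two-step approximation attains the best power available with polynomially many clouds.

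The bounds apply to centroid schemes with fixed labels, and both restrictions matter. The $M$-point Gaussian quadrature of $\mu$ reproduces its moments through order $2M-1$, and so has error exponentially small in $M$ by the argument of Section IV B. Alternatively, at a single point $z\in\Omega$ one can cut the range of the messages into $M$ cells of diameter $O(M^{-1/2})$ and use their exact centroids in Eq. (3). The first-order error vanishes, leaving $O(1/M)$. Redrawing the clouds at each $z$ in this way, however, gives up the single algebraic system from which closed forms and band edges are obtained in Ref. [1].

Several questions remain open. Our bounds do not match at $b=1$, we have not found the constant multiplying $\sqrt{\log M}$ in Theorem 2, and our upper bounds require nonzero broadening. The lower bound also uses real values of $z$ outside the spectrum, so its extension to unbounded degrees would need an additional argument.
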